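\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bG}{\mathbb{G}}
\allowdisplaybreaks

\begin{document}

\title{Robust Generation Dispatch with Decision-Dependent Uncertainty: A Polynomial Iteration Bound by Scenario Recombination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Capping renewable output ahead of real time makes the uncertainty set of robust generation dispatch (RGD) depend on the dispatch decision. The column-and-constraint generation (C\&CG) algorithms available for this model are at best known to terminate finitely, with bounds exponential in the horizon. This paper develops a recombining C\&CG algorithm, which stores single-period pieces of worst-case scenarios and reassembles them inside the master problem. We prove that it terminates with an exact optimal solution. For any fixed number $m$ of renewable generators, it also certifies a gap of $\eps$ (relative) plus $\eps_0$ (absolute) within $O((\eps^{-2}\log K)^m)$ iterations. Here $K$ depends only on the tolerances, the scale of the curtailment cost and the denominators of the budgets. All master problems up to that point have polynomial size. Unless the polynomial hierarchy collapses, the total effort can be made polynomial neither in $\log(1/\eps)$ nor in $m$. Analytical examples show that parametric C\&CG can need exponentially many iterations to certify a 2\% gap, and that the adaptive C\&CG algorithm of Chen and Wei can stop at a suboptimal dispatch.
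\end{abstract}

\section*{Nomenclature}
\noindent
\begin{tabular}{ll}
DDU, RG & Decision-dependent uncertainty; renewable generator.\\
$m,T$ & Numbers of RGs and of periods.\\
$W^e_{jt},h_{jt}$ & Forecast of RG $j$ in period $t$, and half-width of its range.\\
$\Gamma_S,\Gamma_T$ & Budgets across RGs and across periods; $\kappa=\min\{1,\Gamma_T\}$.\\
$x,\theta,\delta$ & Thermal schedule; normalized caps; normalized forecast errors.\\
$Q_t,S,J$ & Re-dispatch cost in period $t$; worst-case re-dispatch cost; total cost.\\
$\wedge,\ \circ,\ (\cdot)^+$ & Entrywise minimum, product and positive part.\\
$[n]$ & The set $\{1,\dots,n\}$.
\end{tabular}

\section{Introduction}

\IEEEPARstart{P}{ower} systems with a large share of wind and solar generation must absorb wide forecast errors with a shrinking thermal fleet. An operator can respond by buying more reserve, or by announcing in advance a cap on each renewable generator (RG). Chen and Wei \cite{CW} optimize both measures in a two-stage robust generation dispatch (RGD) model. The caps truncate the possible outputs, so the model has \emph{decision-dependent uncertainty} (DDU). Related models remain in use for reserve procurement \cite{VSS}.

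Two-stage robust problems are usually solved by column-and-constraint generation (C\&CG) \cite{ZZ}. Under DDU, a stored scenario has to move with the decision. The adaptive C\&CG algorithm of \cite{CW} stores the active constraints of each worst case, and the main theorem of that paper asserts that an optimal solution is found in finitely many iterations. The parametric C\&CG algorithms of Zeng and Wang \cite{ZW} store dual solutions instead. They have been extended to mixed-integer uncertainty sets \cite{WZ}, and a related framework for power systems is given in \cite{ZSL}. The iteration bounds of \cite{ZW} count extreme points and rays of the dual re-dispatch polyhedron, or bases of the uncertainty set. For RGD both counts are exponential in the horizon. A polynomial bound for all DDU models is unlikely, because the general problem is $\Sigma_2^p$-hard even with continuous variables \cite[Theorem 16]{PKGH}.

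Polynomial guarantees are known for some decision-independent budget sets. Dynamic programming has been used to compute or approximate worst cases under a single budget \cite{BO,ASNP}, and there is an approximation scheme for uncertain costs under a fixed number of budgets \cite{GKZ}. We know of no such guarantee for RGD with caps. There the amounts of budget consumed in a worst case are themselves decisions. Moreover, the search for a worst case resembles a multidimensional knapsack problem, which has no fully polynomial approximation scheme unless $\mathrm{P}=\mathrm{NP}$ \cite{MC}. TABLE \ref{tab} compares the guarantees for the model of \cite{CW}.

\begin{table}[h]
\centering
\caption{Guarantees for RGD with a fixed number $m$ of RGs}
\label{tab}
\begin{tabular}{lll}
\hline
Method & Exact finite termination & Iterations to certify a small gap\\
\hline
Nested C\&CG \cite{nested} & Not guaranteed (see \cite{CW}) & Can be $e^{\Omega(T)}$ (Section \ref{sec:long})\\
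Adaptive C\&CG \cite{CW} & Asserted, but see Section \ref{sec:two} & No bound stated\\
Parametric C\&CG \cite{ZW,WZ} & Yes & Can be $e^{\Omega(T)}$ (Section \ref{sec:long})\\
This paper & Yes & $O((\eps^{-2}\log K)^m)$ (Theorem \ref{thm1})\\
\hline
\end{tabular}
\end{table}

This paper makes two contributions.

1) \textbf{Recombining C\&CG algorithm.} We give an algorithm that terminates exactly, with no nondegeneracy or complete recourse assumption. For fixed $m$, it also reaches a prescribed gap after polynomially many iterations of polynomial size. The horizon, the network and the thermal fleet are arbitrary, and no Lipschitz constant of the re-dispatch cost enters the bound. The main idea is to bracket the worst-case cost between two nearby cap schedules, which avoids approximating it at a given one.

2) \textbf{Lower bounds.} Even with a mixed-integer solver as an oracle, the dependence on $1/\eps$ cannot be made polylogarithmic, and the dependence on $m$ cannot be made polynomial, unless the polynomial hierarchy collapses. We also prove, unconditionally, that nested and parametric C\&CG can need exponentially many iterations when $m=1$.

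Section \ref{sec:model} states the model, and Section \ref{sec:alg} presents the algorithm and the theorems. Section \ref{sec:ex} contains the examples and Section \ref{sec:con} concludes. The longer proofs are in the appendices.

\section{Mathematical Formulation}
\label{sec:model}

We use the model of \cite{CW} in normalized coordinates. There are $m$ RGs and $T$ periods, and all data are rational. Column $t$ of an $m\times T$ matrix $\delta$ is written $\delta_t$.

\subsection{Decision-dependent uncertainty set}

The available renewable power is $W^e+h\circ\delta$, where $h\ge0$ and $\delta$ belongs to
\begin{equation}
\cU=\Big\{\delta\in[-1,1]^{m\times T}:\ \sum_j|\delta_{jt}|\le\Gamma_S\ \ \forall t,\quad \sum_t|\delta_{jt}|\le\Gamma_T\ \ \forall j\Big\}.
\end{equation}
The budgets are positive and need not be integers. The operator chooses caps $W^e+h\circ\theta$ with $\theta\in\Theta=[-1,1]^{m\times T}$. The delivered power is then $W^e+h\circ v$, where $v$ ranges over
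\begin{equation}
\mathcal W(\theta)=\{\delta\wedge\theta:\ \delta\in\cU\}.
\end{equation}
Caps below the forecast are allowed, and they can make $\mathcal W(\theta)$ nonconvex.

\subsection{Robust generation dispatch model}

The pre-dispatch vector $x$ lists the outputs and the upward and downward reserves of the thermal units. It lies in a polytope $\mathbb X$ given by capacity, reserve and ramping limits, together with power balance and line limits at the forecast. Its cost $c^\top x$ is nonnegative on $\mathbb X$. The caps cost
\begin{equation}
g(\theta)=\sum_{j,t}\gamma_jh_{jt}^2(1-\theta_{jt})^2,\qquad \gamma_j\ge0 .
\end{equation}
We write $G=g(0)$ for the cost of capping every RG at its forecast.

Once $v$ is observed, the operator deploys reserves and curtails further, so as to restore balance within the line limits. Regulation has a linear cost. As in \cite{CW}, the quadratic cost of real-time curtailment is replaced by a piecewise linear interpolant. The constraints in $\mathbb X$ make every deployment of reserves ramp-feasible. Hence re-dispatch splits into one linear program per period:
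\begin{equation}
Q_t(x,v_t)=\min_y\{d_t^\top y:\ E_ty\le e_t-C_tv_t-D_tx\}\in[0,+\infty].
\label{eq:Q}
\end{equation}
The value $+\infty$ stands for infeasibility. The function $Q_t$ is convex in $v_t$. Nothing else about the matrices in \eqref{eq:Q} will be needed.

\subsection{Compact form}

The RGD problem is
\begin{equation}
J^*=\inf_{x\in\mathbb X,\ \theta\in\Theta}J(x,\theta),\qquad J(x,\theta)=c^\top x+g(\theta)+S(x,\theta),\qquad
S(x,\theta)=\sup_{\delta\in\cU}\sum_tQ_t(x,\delta_t\wedge\theta_t).
\label{eq:RGD}
\end{equation}
A pair $(x,\theta)$ is \emph{robust feasible} if $S(x,\theta)<\infty$. We keep the assumption of \cite{CW}.

\noindent\textbf{A1}: Some pair $(x,\theta)\in\mathbb X\times\Theta$ is robust feasible.

\section{Solution Algorithm}
\label{sec:alg}

The master problem will contain two kinds of cuts. Scenario rules give exact termination, and recombined patterns give the polynomial bound.

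\subsection{Equivalent transformation}

We first remove the nonconvexity of $\mathcal W(\theta)$. Fix $(x,\theta)$ and define, for $z\in\mathbb R^m$,
\begin{equation}
F_t^\theta(z)=\max_{\lambda\in\{0,1\}^m}Q_t\big(x,(\lambda\circ z)\wedge\theta_t\big).
\label{eq:F}
\end{equation}
For $s\in\{\pm1\}^{m\times T}$, put $\bar a_{jt}=\theta_{jt}^+$ if $s_{jt}=1$, and $\bar a_{jt}=1$ otherwise. Let
\begin{equation}
\cA(s,\theta)=\Big\{a:\ 0\le a\le\bar a,\quad \sum_ja_{jt}\le\Gamma_S\ \ \forall t,\quad \sum_ta_{jt}\le\Gamma_T\ \ \forall j\Big\}.
\label{eq:A}
\end{equation}

\begin{proposition}
\label{prop1}
The function $F_t^\theta$ is convex on $\{z\le\theta_t^+\}$, and
\begin{equation}
S(x,\theta)=\max\Big\{\sum_tF_t^\theta(\delta_t):\ \delta\in\cU,\ \delta\le\theta^+\Big\}.
\label{eq:SF}
\end{equation}
The supremum in \eqref{eq:RGD} is attained at some $\delta=\lambda\circ s\circ a$, where $\lambda\in\{0,1\}^{m\times T}$ and $a$ is a vertex of $\cA(s,\theta)$.
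\end{proposition}

\begin{proof}
For $z\le\theta_t^+$, the points $(\lambda\circ z)\wedge\theta_t$ are the corners of a box, so $F_t^\theta(z)$ is the maximum of $Q_t(x,\cdot)$ on that box. The lower end of side $j$ is $\min\{z_j,0,\theta_{jt}\}$, which is concave in $z$. The upper end is $z_j^+$ if $\theta_{jt}\ge0$ and $\theta_{jt}$ otherwise, which is convex in $z$. Thus the box of a convex combination lies in the same convex combination of the boxes. Convexity of $Q_t$ now gives convexity of $F_t^\theta$.

Setting entries to zero preserves $\cU$, which gives ``$\ge$'' in \eqref{eq:SF}. For ``$\le$'', replace $\delta\in\cU$ by $\delta\wedge\theta^+\in\cU$; this leaves $\delta\wedge\theta$ unchanged. Finally, the feasible set in \eqref{eq:SF} is the union of the polytopes $s\circ\cA(s,\theta)$. On each of them the convex objective is maximized at a vertex, and we take the columns of $\lambda$ from \eqref{eq:F}.
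\end{proof}

We call such a triple $(s,a,\lambda)$ a \emph{vertex worst case}. To find one, take any worst case $\delta$, for example from the feasibility-check problem or the subproblem of \cite{CW}. Write $\delta\wedge\theta^+=s\circ a$ with $a\in\cA(s,\theta)$, decompose $a$ into at most $mT+1$ vertices, and keep the vertex that is best in \eqref{eq:SF}.

\subsection{Budget-preserving scenario rules}

A \emph{rule} consists of $s$, $\lambda$, and $mT$ linearly independent inequalities among the $2mT+m+T$ in \eqref{eq:A}. There are at most $2^{6mT}$ rules. Solving the chosen inequalities as equations gives a matrix $\tilde a(\theta)$ that is affine in $\theta^+$. This is the active-constraint idea of \cite{CW}.

When $\theta$ moves, $\tilde a(\theta)$ may exceed the budgets. We therefore visit the entries in lexicographic order and set
\begin{equation}
a_{jt}(\theta)=\min\Big\{\tilde a_{jt}(\theta)^+,\ 1,\ \Gamma_S-\sum_{i<j}a_{it}(\theta),\ \Gamma_T-\sum_{t'<t}a_{jt'}(\theta)\Big\}.
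\label{eq:repair}
\end{equation}
The scenario of the rule is $\delta(\theta)=\lambda\circ s\circ a(\theta)$. It lies in $\cU$ for every $\theta$. If $\tilde a(\theta)\in\cA(s,\theta)$, then \eqref{eq:repair} changes nothing. So a vertex worst case, with any $mT$ linearly independent active inequalities, gives a rule that reproduces it at the current $\theta$. Degeneracy needs no separate treatment.

\subsection{Scenario recombination}

Fix tolerances $\eps\in\{1,\frac12,\frac13,\dots\}$ and $\eps_0>0$. Put
\begin{equation}
\tau=\frac{\eps}{8},\qquad \alpha=\frac{\tau^2}{30m^2},\qquad
K=\min\Big\{k\in\mathbb Z:\ k\ge2,\ \ k\Gamma_S,k\Gamma_T\in\mathbb Z,\ \ k^2\ge\frac{9G}{\eps\eps_0}\Big\}.
\label{eq:par}
\end{equation}
For $\beta>0$, let $\bG_\beta=\{0\}\cup\{(1+\beta)^i/K:\ i=0,1,\dots\}$.

\emph{1) Tightened caps.} Define, entrywise,
\begin{equation}
\theta'=(\theta\wedge0)+\Big(\frac{\theta-\tau}{1-\tau}\Big)^+ .
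\end{equation}
Let $\theta''$ be $(\theta')'$ with its positive entries rounded down to multiples of $1/K$. Then $\theta''\le\theta'\le\theta$, and the three matrices have the same negative part. Moreover,
\begin{equation}
0<z\le\theta'_{jt}\ \Rightarrow\ z+\tau(1-z)\le\theta_{jt},\qquad\quad
0<z\le\theta''_{jt}\ \Rightarrow\ z+\tau(1-z)\le\theta'_{jt}.
\label{eq:room}
\end{equation}

\emph{2) Patterns.} Let $a\in\mathbb R^m$ be a vector of error magnitudes for one period, and let $a_0=\Gamma_S-\sum_{j\in[m]}a_j$ be its unused budget. With $\kappa=\min\{1,\Gamma_T\}$, its \emph{margins} are
\[
\mu_0(a)=a_0,\qquad \mu_j(a)=\min\{a_j,\kappa-a_j\}\quad(j\in[m]).
\]
If all margins are nonnegative, then $a$, placed in one period with zeros elsewhere, belongs to $\cU$.

A \emph{flow} is a family $\phi_{ij}\ge0$ indexed by distinct $i,j\in\{0,\dots,m\}$. Its net inflows and throughputs are
\[
(B\phi)_j=\sum_i(\phi_{ij}-\phi_{ji})\quad(j\in[m]),\qquad L_j(\phi)=\sum_i(\phi_{ij}+\phi_{ji})\quad(0\le j\le m).
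\]
A \emph{star} consists of a center $k\in\{0,\dots,m\}$ and values $b_j\in\{0,\kappa\}$ for $j\ne k$, where $b_0=0$ if $k\neq0$. We put $b_k=\Gamma_S-\sum_{j\ne k}b_j$ and $b=(b_1,\dots,b_m)$. The star has one arc for each $j\ne k$, namely $(k,j)$ if $b_j=0$ and $(j,k)$ if $b_j=\kappa$.

A \emph{pattern} $\ell$ consists of a vector $\sigma^\ell\in\{-1,0,1\}^m$, a star with vector $b^\ell$, and a flow $\phi^\ell$ on the arcs of that star with values in $\bG_\alpha\cap[0,1]$. We require that $a^\ell=b^\ell+B\phi^\ell$ satisfy
\begin{equation}
L_j(\phi^\ell)\le3m\,\mu_j(a^\ell),\qquad 0\le j\le m.
\label{eq:pat}
\end{equation}
In particular, the margins of $a^\ell$ are nonnegative. The pattern represents the one-period error $z^\ell=\sigma^\ell\circ a^\ell$.

Since $|\bG_\alpha\cap[0,1]|\le2+2\alpha^{-1}\ln K\le3\alpha^{-1}\ln K$, the number of patterns is at most
\begin{equation}
\bar N=(m+1)\big(18\alpha^{-1}\ln K\big)^m=(m+1)\big(34560\,m^2\eps^{-2}\ln K\big)^m .
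\label{eq:N}
\end{equation}

\emph{3) Recombination graph.} A pool $\cP$ of patterns generates a layered graph from the root $(0,0,0)$. For $t\in[T]$, every node $(t-1,\bar b,\Psi)$ and every $\ell\in\cP$ give an arc with label $(t,\ell)$ to the node
\begin{equation}
\big(t,\ \bar b+b^\ell,\ \lfloor\Psi+\phi^\ell\rfloor\big),
\label{eq:step}
\end{equation}
where $\lfloor\cdot\rfloor$ rounds each entry down to $\bG_{\alpha/T}$. A node $(T,\bar b,\Psi)$ is \emph{accepting} if some flow $Y$ satisfies the linear inequalities
\begin{equation}
|Y-\Psi|\le3\alpha\Psi\ \ \text{(entrywise)},\qquad \bar b+BY\le\Gamma_T\mathbf 1 .
\label{eq:acc}
\end{equation}
A sequence of patterns $(\ell_1,\dots,\ell_T)$ is \emph{accepted} if \eqref{eq:step} takes it from the root to an accepting node. This property does not depend on the pool.

An accepted sequence may overspend a temporal budget slightly, and $Q_t$ may be arbitrarily steep or infinite. The next result shows that tightening the caps compensates for this. It is proved in Appendix \ref{app:A}.

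\begin{proposition}
\label{prop2}
Let $(x,\theta)\in\mathbb X\times\Theta$.
\begin{itemize}
\item[(a)] Every accepted sequence satisfies $\sum_tQ_t(x,z^{\ell_t}\wedge\theta'_t)\le(1+\tau)S(x,\theta)$.
\item[(b)] Some accepted sequence satisfies $\sum_tQ_t(x,z^{\ell_t}\wedge\theta'_t)\ge S(x,\theta'')$. It can be computed from a vertex worst case at $(x,\theta'')$ by solving at most $4^mT$ programs \eqref{eq:Q}.
\end{itemize}
\end{proposition}

\textbf{Remark:} Several ingredients are classical. Keeping cuts separately for each block is the multicut principle \cite{BL}. Rounding the states of a dynamic program is the trimming technique \cite{IK,Woe}, and writing a dynamic program as linear constraints follows \cite{MRC}. Measuring perturbations by the distance to the boundary is familiar from Dikin ellipsoids and Macbeath regions. The new step is the two-sided estimate of Proposition \ref{prop2}.

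\subsection{Master problem}

Let $\delta^n(\theta)$ be the scenario of the rule found in iteration $n$. In iteration $N$ we solve the following problem, denoted \textbf{MP}:
\begin{subequations}
\label{eq:MP}
\begin{align}
\min\quad&c^\top x+g(\theta)+\eta\\
\text{s.t.}\quad&x\in\mathbb X,\quad\theta\in\Theta,\quad\eta\ge0,\quad\pi_{\rm root}=0,\\
&\eta\ge\textstyle\sum_tQ_t\big(x,\delta^n_t(\theta)\wedge\theta_t\big)&&\forall n\in[N-1],\label{eq:MPrule}\\
&q_{t\ell}\ge Q_t(x,z^\ell\wedge\theta'_t)&&\forall t\in[T],\ \ell\in\cP,\label{eq:MPq}\\
&\pi_{u'}\ge\pi_u+q_{t\ell}&&\text{for all arcs }(u,u')\text{ with label }(t,\ell),\label{eq:MParc}\\
&(1+\tau)\eta\ge\pi_u&&\text{for all accepting nodes }u.\label{eq:MPend}
\end{align}
\end{subequations}
Each occurrence of $Q_t$ is modeled by a copy of the variables and constraints in \eqref{eq:Q}. All minima and positive parts, including those defining $\theta'$, have bounded arguments and are linearized exactly with binary variables. As in \cite{CW}, the result is a mixed-integer program with linear constraints and a convex quadratic objective. The graph contributes only continuous variables.

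\subsection{Recombining C\&CG algorithm}

\medskip
\hrule\smallskip
\noindent\textbf{Algorithm 1: Recombining C\&CG}
\smallskip\hrule\smallskip
\begin{enumerate}
\item \textbf{Start.} Set $N=1$, $\cP=\emptyset$ and $UB_0=+\infty$.
\item \textbf{Master problem.} Solve \eqref{eq:MP}, obtaining $(x,\theta,\eta)$ and the value $LB_N$.
\item \textbf{Worst cases.} Find vertex worst cases at $(x,\theta)$ and $(x,\theta'')$. Set $UB_N=\min\{UB_{N-1},J(x,\theta),J(x,\theta'')\}$. If this is finite, keep a pair attaining it as the incumbent.
\item \textbf{Test.} If $UB_N=LB_N$, return the incumbent.
\item \textbf{New rule.} Form rule $N$ from the vertex worst case at $(x,\theta)$.
\item \textbf{New pattern.} Compute the sequence of Proposition \ref{prop2}(b). If any of its patterns are outside $\cP$, add one of them. Increase $N$ by one and go to Step 2.
\end{enumerate}
\smallskip\hrule
\medskip

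\begin{theorem}
\label{thm1}
Under A1, Algorithm 1 satisfies $LB_N\le J^*\le UB_N$ in every iteration, and the following hold.
\begin{itemize}
\item[(a)] It returns an exact optimal solution of \eqref{eq:RGD} after at most $2^{6mT}+1$ iterations.
\item[(b)] From some iteration $N\le\bar N+1$ onward, with $\bar N$ as in \eqref{eq:N}, the incumbent is robust feasible and
\begin{equation}
UB_N\le(1+\eps)LB_N+\eps_0 .
\label{eq:gap}
\end{equation}
\item[(c)] Each iteration adds at most two copies of the $T$-period re-dispatch problem, and the graph has at most $(2mT\eps^{-1}\log_2K)^{O(m^2)}$ arcs. For fixed $m$, the algorithm reaches \eqref{eq:gap} in time polynomial in the input length, $1/\eps$ and $\log(1/\eps_0)$, given an NP oracle such as a mixed-integer solver.
\end{itemize}
\end{theorem}

Appendix \ref{app:B} gives the proof. With integer budgets, the bound in (b) depends only on $m$, $\eps$ and $\log(G/\eps_0)$. In particular, it is independent of $T$ when $\eps_0$ is a fixed fraction of $G$. If the nominal cost $c_0=\min_{x\in\mathbb X}c^\top x$ is positive, then $\eps_0=\eps c_0$ gives a robust feasible dispatch of cost at most $(1+2\eps)J^*$.

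The two closest algorithms compare with Algorithm 1 as follows.

1) \textbf{Adaptive C\&CG} \cite{CW}. Part (a) is the conclusion of \cite[Theorem 1]{CW}, with zero tolerance and an explicit count. The projection used there restores the bounds on each output, but not the budgets. Section \ref{sec:two} shows that a repair such as \eqref{eq:repair} is needed.

2) \textbf{Parametric C\&CG} \cite{ZW,WZ}. Exact finite termination is also available from this method, so the advance over it lies in (b) and (c). Section \ref{sec:long} shows that no sharper analysis of its cuts could give a polynomial bound.

The restrictions in Theorem \ref{thm1}(c) cannot be removed by any other algorithm, as the next theorem shows. Its proof is in Appendix \ref{app:C}.

\begin{theorem}
\label{thm2}
Suppose $\Sigma_2^p\ne\mathrm P^{\mathrm{NP}}$. Consider algorithms with an NP oracle that compute a number in $[J^*,(1+\eps)J^*+\eps_0]$ for single-bus instances satisfying A1.
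\begin{itemize}
\item[(a)] None runs in time polynomial in the input length, $\log(1/\eps)$ and $\log(1/\eps_0)$, even if $m=\Gamma_S=\Gamma_T=1$.
\item[(b)] If $m$ is part of the input, none runs in time polynomial in the input length, $1/\eps$ and $1/\eps_0$.
\end{itemize}
\end{theorem}

\textbf{Remark:} Theorem \ref{thm1} does not use convexity of $\mathbb X$, so the first stage may contain binary commitment decisions. Parts (b) and (c) do use the separation of re-dispatch by period. They do not cover second-stage storage, which is also absent from \cite{CW}.

\section{Illustrative Examples}
\label{sec:ex}

\subsection{Single-bus systems}
\label{sec:bus}

The examples and Appendix \ref{app:C} share one construction. Let $f_t\ge0$ be convex and piecewise linear with $f_t(0)=0$. Put $H_t=\sum_jh_{jt}$ and $W^e=h$, and let the load be $2H_t$. Cut $[-H_t,H_t]$ at $0$ and at the breakpoints of $f_t$.

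Each resulting interval receives a thermal unit that is committed only in period $t$. Its minimum output is zero and its capacity is the length of the interval. It can offer this capacity as downward reserve if the interval lies to the right of $0$, and as upward reserve otherwise. Its regulation cost is the absolute slope of $f_t$ on the interval. Energy and reserve are free, ramping limits are slack, and real-time curtailment is priced above all slopes.

Running the downward units at capacity and the upward units at zero, with all reserves procured, is feasible. It is optimal for every $\theta$, because on one bus $Q_t$ depends on $x$ only through the reserves. We fix this $x$ and omit it from the notation. Deploying reserves in merit order gives
\begin{equation}
Q_t(v_t)=f_t\Big(\sum_jh_{jt}v_{jt}\Big),\qquad J(\theta)=g(\theta)+S(\theta).
\end{equation}
In particular, A1 holds.

\subsection{Two-period system}
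\label{sec:two}

Take $m=1$, $T=2$, $\Gamma_S=1$, $\Gamma_T=\frac34$, and
\[
g(\theta)=(1-\theta_1)^2+36(1-\theta_2)^2,\qquad Q_1(v)=\tfrac32v^+,\qquad Q_2(v)=\tfrac54v^+ .
\]
We run the algorithm of \cite{CW}, breaking ties in favor of the above $x$. We read its projection as clipping each $v_t$ to $[-1,\theta_t]$, as in the illustration given there.

The first master problem returns $\theta=(1,1)$. The worst case is $(\frac34,0)$, and its active constraints do not involve $\theta$. The second master problem minimizes $g(\theta)+\frac32(\frac34\wedge\theta_1)^+$ and returns $\theta=(\frac14,1)$. The worst case is now $(\frac14,\frac12)$. The first cap and the temporal budget are active, so the stored scenario is $(\theta_1,\frac34-\theta_1)$.

In the third master problem, $\theta_1<0$ or $\theta_2<\frac34$ costs more than $\frac{31}{16}$. Otherwise $\theta_2=1$ is best, and the objective is
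\[
(1-\theta_1)^2+\tfrac14\theta_1+\tfrac{15}{16}\ \text{ on }[0,\tfrac34],\qquad (1-\theta_1)^2+\tfrac32\theta_1\ \text{ on }[\tfrac34,1].
\]
The first expression decreases and the second increases. The algorithm therefore stops at $\theta=(\frac34,1)$, with both bounds equal to $\frac{19}{16}$. However, $J(1,1)=\frac{18}{16}$.

The cause is that, at $\theta=(1,1)$, the stored scenario equals $(1,-\frac14)$. It survives clipping but violates the budget. Thus Lemma B1(a) and Theorem 1 of \cite{CW} fail on this instance. Formula \eqref{eq:repair} gives the valid scenario $(\frac34,0)$ instead.

\subsection{Long-horizon system}
\label{sec:long}

Take $m=1$, $\Gamma_S=\frac12$, $\Gamma_T=T$, $g(\theta)=\frac89\sum_t(1-\theta_t)^2$ and $Q_t(v)=\max\{2v,-v\}$. For $s\in\{\pm1\}^T$, let $S_s(\theta)$ be the worst-case cost over those $\delta\in\cU$ with $s\circ\delta\ge0$. Call a cut \emph{one-directional} if, for some $s$, it is satisfied whenever $\eta\ge S_s(\theta)$.

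A cut that fixes $\delta$, as in nested C\&CG, is one-directional. In parametric C\&CG, a stored dual vector defines a linear function of $v$, and the master problem chooses a maximizer of it over $\mathcal W(\theta)$. Let $s$ be the signs of its coefficients. Setting $\delta_t$ to zero when $s_t\delta_t<0$ does not decrease the function, so some maximizer has $s\circ\delta\ge0$. Hence this cut is one-directional too. By weak duality, so is its Benders version.

\begin{proposition}
Here $J^*=T$, while every master problem with fewer than $e^{T/512}$ cuts, all one-directional, has value at most $\frac{35}{36}T$.
\end{proposition}

\begin{proof}
The periods are independent. If $\theta_t\ge\frac12$, period $t$ costs at least $1$, with equality at $\theta_t=1$. On $[\frac14,\frac12]$ it costs $\frac89(1-\theta_t)^2+2\theta_t$, which increases from $1$. If $\theta_t\le\frac14$, the cap and the worst case each cost at least $\frac12$. Thus $J^*=T$.

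Choose $\theta$ uniformly from $\{0,1\}^T$. The contribution of period $t$ to $g(\theta)+S_s(\theta)$ is $\frac89$ or $1$ when $s_t=1$, and $\frac{25}{18}$ or $\frac12$ when $s_t=-1$. In both cases its mean is $\frac{17}{18}$ and its range has length at most $\frac89$. By Hoeffding's inequality,
\[
\Pr\big[g(\theta)+S_s(\theta)>\tfrac{35}{36}T\big]\le\exp\Big(-\frac{2(T/36)^2}{T(8/9)^2}\Big)=e^{-T/512}.
\]
A union bound over the cuts gives a $\theta$ at which the master objective is at most $\frac{35}{36}T$.
\end{proof}

These methods therefore need exponentially many iterations to certify a 2\% gap. In Algorithm 1, take $\eps=1/100$ and $\eps_0=T/100$. Then $K=284$, and Theorem \ref{thm1}(b) gives $LB_N>0.98\,T$ after a number of iterations that does not depend on $T$.

\section{Conclusion}
\label{sec:con}

This paper has studied how fast RGD with preparatory curtailment can be solved. There are three findings.

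1) Recombining C\&CG terminates with an exact optimum. For a fixed number of RGs, it certifies a prescribed gap with polynomially many mixed-integer programs of polynomial size.

2) Nested and parametric C\&CG can need exponentially many iterations for a constant gap. Stored active constraints must be repaired against the budgets to give valid lower bounds.

3) Polynomial dependence on $\log(1/\eps)$, or on the number of RGs, would collapse the polynomial hierarchy.

These are worst-case results. The constants in \eqref{eq:N} and the degree of the graph size bound are large, and we make no claim about running times on practical systems.

\appendices

\section{Proof of Proposition \ref{prop2}}
\label{app:A}

We use two elementary facts. First, let $a=b+B\phi$ and $\tilde a=b+B\tilde\phi$. The net inflows at the nodes $0,\dots,m$ sum to zero, so $\tilde a_0-a_0$ is the change in the net inflow at node $0$. Therefore
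\begin{equation}
|\tilde\phi-\phi|\le\beta\phi\quad\Longrightarrow\quad|\tilde a_j-a_j|\le\beta L_j(\phi),\qquad 0\le j\le m.
\label{eq:pert}
\end{equation}
Second, let a sequence of patterns end at $(T,\bar b,\Psi)$, and put $\Phi=\sum_t\phi^{\ell_t}$. Every number rounded in \eqref{eq:step} is zero or at least $1/K$, so each rounding loses a factor of at most $1+\alpha/T$. By induction,
\begin{equation}
\bar b=\sum_tb^{\ell_t},\qquad \Psi\le\Phi\le e^\alpha\Psi .
\label{eq:trim}
\end{equation}

\textbf{Assertion (a).} We may assume $S(x,\theta)<\infty$. Write $a_t=a^{\ell_t}$. We express $a$ as a convex combination of two nearby matrices. The first respects the budgets, and the second has very small weight.

\emph{Step 1: the two matrices.} Let $Y$ satisfy \eqref{eq:acc}. By \eqref{eq:trim},
\[
|Y-\Phi|\le(3\alpha+e^\alpha-1)\Psi\le5\alpha\Phi .
\]
Hence $Y=\Phi+\omega\circ\Phi$ with $|\omega_{ij}|\le5\alpha$. Put $\zeta=15m\alpha=\tau^2/(2m)$ and
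\[
\Delta_t=B(\omega\circ\phi^{\ell_t}),\qquad a^{(1)}_t=a_t+\Delta_t,\qquad a^{(2)}_t=a_t-\frac{\tau}{\zeta}\Delta_t .
\]
By \eqref{eq:pert} and \eqref{eq:pat}, $|a^{(1)}_{jt}-a_{jt}|\le\zeta\mu_j(a_t)$ for $0\le j\le m$. Since $\zeta\le\tau$,
\begin{equation}
|a^{(i)}_{jt}-a_{jt}|\le\tau\mu_j(a_t),\qquad i=1,2,\quad 0\le j\le m.
\label{eq:close}
\end{equation}
So all columns of $a^{(1)}$ and $a^{(2)}$ have nonnegative margins. Also $a^{(2)}\le\frac{1+\tau}{1-\tau}a^{(1)}\le2a^{(1)}$, and therefore
\begin{equation}
\sum_ta^{(1)}_t=\bar b+BY\le\Gamma_T\mathbf 1,\qquad \sum_ta^{(2)}_t\le2\Gamma_T\mathbf 1 .
\label{eq:rows}
\end{equation}

\emph{Step 2: the caps.} Let $\delta_t=z^{\ell_t}\wedge(\theta'_t)^+$. Because $\theta'\le\theta$ and their negative parts agree,
\begin{equation}
z^{\ell_t}\wedge\theta'_t=\delta_t\wedge\theta_t .
\label{eq:same}
\end{equation}
Since $|\delta|\le a$, we can write $\delta=\chi\circ a$ with $|\chi_{jt}|\le1$, taking $\chi_{jt}=0$ whenever $\delta_{jt}=0$. Put $\delta^{(i)}=\chi\circ a^{(i)}$. Then
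\begin{equation}
\delta=\frac{\tau\delta^{(1)}+\zeta\delta^{(2)}}{\tau+\zeta}.
\label{eq:comb}
\end{equation}
We claim that $\delta^{(i)}\le\theta^+$. This is clear where $\chi_{jt}\le0$. Where $\chi_{jt}>0$, we have $0<\delta_{jt}\le\theta'_{jt}$, and \eqref{eq:close} and \eqref{eq:room} give
\[
\delta^{(i)}_{jt}\le\delta_{jt}+\tau(1-a_{jt})\le\delta_{jt}+\tau(1-\delta_{jt})\le\theta_{jt}.
\]

\emph{Step 3: the costs.} By Step 1, $\delta^{(1)}\in\cU$. Hence \eqref{eq:SF} gives $\sum_tF_t^\theta(\delta^{(1)}_t)\le S(x,\theta)$.

For $\delta^{(2)}$, scan the periods in order and collect them into groups. Open a new group whenever the next period would push a row sum of $a^{(2)}$ over the current group above $\Gamma_T$. A single period always fits, because its entries are at most $\kappa$. Pair the first group with the second, the third with the fourth, and so on. Each pair has a row whose sum exceeds $\Gamma_T$, and by \eqref{eq:rows} no row does so for two pairs. There are thus at most $m$ pairs and at most $2m+1$ groups.

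The restriction of $\delta^{(2)}$ to one group, with zeros elsewhere, is feasible in \eqref{eq:SF}. As $F_t^\theta\ge0$, it follows that $\sum_tF_t^\theta(\delta^{(2)}_t)\le(2m+1)S(x,\theta)$. By \eqref{eq:same}, \eqref{eq:comb} and Proposition \ref{prop1},
\[
\sum_tQ_t(x,z^{\ell_t}\wedge\theta'_t)\le\sum_tF_t^\theta(\delta_t)\le\frac{\tau+(2m+1)\zeta}{\tau+\zeta}\,S(x,\theta)\le\Big(1+\frac{2m\zeta}{\tau}\Big)S(x,\theta)=(1+\tau)S(x,\theta).
\]

\textbf{Assertion (b).} Let $(s,a,\lambda)$ be a vertex worst case at $(x,\theta'')$. The constraint matrix in \eqref{eq:A} consists of signed unit rows and the incidence matrix of a bipartite graph, so it is totally unimodular \cite[Chapter 19]{Sch}. At $\theta''$ all right-hand sides are multiples of $1/K$. Hence all entries of $a$, and all margins of its columns, are nonnegative multiples of $1/K$.

\emph{Step 1: an exact star for each period.} Fix $t$ and write $\mu_j=\mu_j(a_t)$. Choose a center $k$ with the largest margin. For $j\in[m]\setminus\{k\}$, let $b_j\in\{0,\kappa\}$ be nearest to $a_{jt}$. Let $\phi^*_t$ carry $\mu_j$ on the arc between $k$ and $j$, for each $j\ne k$. Then
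\[
a_t=b+B\phi^*_t,\qquad L_j(\phi^*_t)\le m\mu_j\quad(0\le j\le m).
\]
Every nonzero entry of $\phi_t^*$ lies in $[1/K,1/2]$. For the upper bound, note that $\mu_j\le\frac12$ when $j\ge1$, and that $\mu_0\le\mu_k\le\frac12$ when $k\ne0$.

\emph{Step 2: rounding.} Round each entry of $\phi^*_t$ that is not in $\bG_\alpha$ to either of its two neighbors in $\bG_\alpha$. This gives at most $2^m$ flows $\phi$, whose convex hull contains $\phi_t^*$. Each satisfies $\phi\le1$ and $|\phi-\phi^*_t|\le\alpha(\phi\wedge\phi^*_t)$. By \eqref{eq:pert}, the vector $\tilde a=b+B\phi$ satisfies
\begin{equation}
|\tilde a_j-a_{jt}|\le\alpha m\mu_j\le\tau\mu_j,\qquad 0\le j\le m .
\label{eq:round}
\end{equation}
Thus $\mu_j(\tilde a)\ge\mu_j/2$, and $L_j(\phi)\le(1+\alpha)m\mu_j\le3m\mu_j(\tilde a)$. This is \eqref{eq:pat}.

Moreover, $s_t\circ\tilde a\le(\theta'_t)^+$. This is clear where $s_{jt}=-1$. Where $a_{jt}=0$, we have $\mu_j=0$ and so $\tilde a_j=0$. In the remaining case $0<a_{jt}\le\theta''_{jt}$, and \eqref{eq:round} and \eqref{eq:room} give $\tilde a_j\le\theta'_{jt}$.

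The vector $a_t$ is a convex combination of the vectors $\tilde a$. By Proposition \ref{prop1} at $\theta'$, one of them satisfies
\[
F_t^{\theta'}(s_t\circ\tilde a)\ge F_t^{\theta'}(s_t\circ a_t)\ge Q_t\big(x,(\lambda_t\circ s_t\circ a_t)\wedge\theta'_t\big)=Q_t\big(x,(\lambda_t\circ s_t\circ a_t)\wedge\theta''_t\big).
\]
The equality holds because $\lambda_t\circ s_t\circ a_t\le(\theta''_t)^+$, $\theta''\le\theta'$, and the negative parts of $\theta'$ and $\theta''$ agree. Let $\tilde\lambda$ attain the maximum defining $F_t^{\theta'}(s_t\circ\tilde a)$. Let $\ell_t$ be the pattern with this star, this flow and $\sigma=\tilde\lambda\circ s_t$. Finding it takes at most $4^m$ evaluations of $Q_t$. Summing over $t$ gives the claimed inequality.

\emph{Step 3: acceptance.} Put $Y=\sum_t\phi^*_t$. Then $\bar b+BY=\sum_ta_t\le\Gamma_T\mathbf 1$. Also $|Y-\Phi|\le\alpha\Phi$, so \eqref{eq:trim} gives
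\[
(1-\alpha)\Psi\le Y\le(1+\alpha)e^\alpha\Psi\le(1+3\alpha)\Psi .
\]
Hence \eqref{eq:acc} holds. \hfill$\square$

\section{Proof of Theorem \ref{thm1}}
\label{app:B}

\noindent\textbf{Lemma B1.} The following hold in every iteration $N$.
\begin{itemize}
\item[(a)] \textbf{MP} has an optimal solution, and $LB_N\le J^*\le UB_N$.
\item[(b)] If a rule of the vertex worst case at $(x,\theta)$ is already in \textbf{MP}, then $UB_N=LB_N$.
\item[(c)] If all patterns of the sequence in Step 6 are already in $\cP$, then \eqref{eq:gap} holds.
\end{itemize}

\begin{proof}
\textbf{Assertion (a).} Take any robust feasible $(x,\theta)$ and put $\eta=S(x,\theta)$. Constraint \eqref{eq:MPrule} holds because $\delta^n(\theta)\in\cU$. Define $q_{t\ell}$ by equality in \eqref{eq:MPq}. This number is finite: the vector $z^\ell\wedge(\theta'_t)^+$, placed in period $t$ with zeros elsewhere, belongs to $\cU$, so \eqref{eq:same} gives $q_{t\ell}\le S(x,\theta)$.

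Let $\pi_u$ be the length of a longest path from the root to $u$, with arc lengths $q_{t\ell}$. Then \eqref{eq:MParc} holds, and \eqref{eq:MPend} follows from Proposition \ref{prop2}(a). Thus \textbf{MP} is feasible under A1, and its value is at most $J^*$. It minimizes a nonnegative convex quadratic function over finitely many polyhedra, so the minimum is attained. The inequality $J^*\le UB_N$ is immediate.

\textbf{Assertion (b).} The rule reproduces the worst case at the current $\theta$. So \eqref{eq:MPrule} gives $\eta\ge S(x,\theta)$, and $LB_N\ge J(x,\theta)\ge UB_N$.

\textbf{Assertion (c).} The sequence is a path from the root to an accepting node. Summing \eqref{eq:MParc} along it and using Proposition \ref{prop2}(b), we get
\[
S(x,\theta'')\le\sum_tq_{t\ell_t}\le(1+\tau)\eta .
\]
Entrywise, $0\le1-\theta''\le(1-\tau)^{-2}(1-\theta)+1/K$. The inequality $(y+z)^2\le(1+\tau)y^2+(1+1/\tau)z^2$ then gives
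\[
g(\theta'')\le\frac{1+\tau}{(1-\tau)^4}\,g(\theta)+\Big(1+\frac1\tau\Big)\frac{G}{K^2}\le(1+\eps)g(\theta)+\eps_0 .
\]
For the last step, $(1+\tau)(1-\tau)^{-4}$ is convex, equals $1$ at $\tau=0$, and is below $2$ at $\tau=\frac18$. It is therefore at most $1+8\tau$. The second term is bounded using $1+1/\tau\le9/\eps$ and \eqref{eq:par}. Since $c^\top x\ge0$, we conclude that $UB_N\le J(x,\theta'')\le(1+\eps)LB_N+\eps_0$.
\end{proof}

We now prove the three parts of the theorem.

\emph{Part (a).} By Lemma B1(b), every iteration that does not stop adds a new rule. There are at most $2^{6mT}$ rules. At termination, Lemma B1(a) shows that the incumbent costs exactly $J^*$.

\emph{Part (b).} The pool can grow at most $\bar N$ times. Within $\bar N+1$ iterations, either the algorithm stops or Lemma B1(c) applies, and in both cases \eqref{eq:gap} holds. Then $UB_N$ is finite, so the incumbent is robust feasible. The inequality persists because $LB_N$ is nondecreasing and $UB_N$ is nonincreasing.

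\emph{Part (c).} A new rule and a new pattern each add one copy of \eqref{eq:Q} per period. In a node $(t,\bar b,\Psi)$, each coordinate of $\bar b$ equals $n_1\Gamma_S+n_2\kappa$ for integers $0\le n_1\le T$ and $|n_2|\le mT$. Each of the $m(m+1)$ entries of $\Psi$ lies in $\bG_{\alpha/T}\cap[0,T]$, a set of size $O(T\alpha^{-1}\ln(KT))$. Each node has at most $\bar N$ outgoing arcs. This proves the size bound.

Now fix $m$. By \eqref{eq:par}, $\log K$ is polynomially bounded. The coefficients of \textbf{MP} are determined by the input and by the choice of rules and patterns, so their encoding lengths are polynomial and do not accumulate over iterations. Acceptance is tested by linear programming. The first $\bar N+1$ master problems can therefore be built in polynomial time.

With its binary variables fixed, \textbf{MP} is a convex quadratic program, which is solvable exactly in polynomial time \cite{KTK}. Likewise, a vertex worst case is specified by a rule with $\tilde a(\theta)\in\cA(s,\theta)$, and its cost is computed by $T$ linear programs. Steps 2 and 3 thus optimize polynomial-time computable functions over bit strings of polynomial length. Binary search with an NP oracle does this in polynomial time. \hfill$\square$

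\section{Proof of Theorem \ref{thm2}}
\label{app:C}

Both reductions use the systems of Section \ref{sec:bus}. Symbols introduced here are local to each part.

\textbf{Assertion (a).} The following problem is $\Sigma_2^p$-complete \cite{EW}. Given positive integers $q_1,\dots,q_k$, $R$ and $r\le k$, decide whether some integer in $[R,R+2^r-1]$ is not a subset sum of the $q_t$. Its use to let a leader control a knapsack capacity goes back to \cite{CCLW}.

Add one item larger than both $\sum_tq_t$ and $4^{r+1}$, and increase $R$ by the same amount. This preserves the answer, so we may assume $q_t<R$ for all $t$ and $R\ge4^{r+1}$. Put
\[
\nu=\frac1{R+2^r-1},\qquad\rho_0=\nu(2^r-1),\qquad\rho_t=\nu q_t\quad(t\in[k]).
\]
Then $\rho_0^2\le\nu/4$, and $\rho_t\le1-\nu$ for $t\in[k]$. Further, put
\[
\bar c=2/\nu^2,\qquad C=\tfrac32+\bar c\sum_{t\in[k]}(1-\rho_t)^2,\qquad\Lambda=16\bar c(k+1)C/\nu .
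\]
Use one RG, the periods $0,\dots,k$, and $\Gamma_S=\Gamma_T=1$. Take $\gamma=\frac12$, $h_0=1$ and $h_t=2/\nu$ for $t\in[k]$, so that $g(\theta)=\frac12(1-\theta_0)^2+\bar c\sum_{t\in[k]}(1-\theta_t)^2$. The re-dispatch costs are the nondecreasing functions
\[
Q_0(v)=\max\{0,\,2v,\,2\rho_0+\Lambda(v-\rho_0)\},\qquad Q_t(v)=\max\{0,\,2v-\rho_t,\,\rho_t+\Lambda(v-\rho_t)\}.
\]

Call $\theta$ \emph{regular} if $0\le\theta_0\le\rho_0$ and $\theta_t=\rho_t$ for $t\in[k]$. For regular $\theta$, it suffices to consider scenarios with $v_t\in[0,\rho_t]$, $V=\sum_{t\in[k]}v_t\le1$ and $v_0=\min\{\theta_0,1-V\}$. For these,
\[
Q_t(v_t)=v_t-\operatorname{dist}(v_t,\{0,\rho_t\})\quad(t\in[k]),\qquad V+2v_0=1+\theta_0-|1-\theta_0-V| .
\]
Consequently,
\begin{equation}
J(\theta)=C+\tfrac12\theta_0^2-\min_v\Big\{|1-\theta_0-V|+\sum_{t\in[k]}\operatorname{dist}(v_t,\{0,\rho_t\})\Big\}.
\label{eq:ssi}
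\end{equation}

Suppose an integer $Z$ in the interval is not a subset sum. Take $\theta_0=1-\nu Z\in[0,\rho_0]$. By the triangle inequality, the minimum in \eqref{eq:ssi} is at least $\nu$. Hence $J^*\le C-\frac78\nu$.

Suppose instead that every integer in the interval is a subset sum. For regular $\theta$, use the one nearest to $(1-\theta_0)/\nu$ in \eqref{eq:ssi}. This gives $J(\theta)\ge C-\frac12\nu$. Now take any $\theta$ with $J(\theta)\le C$. The whole budget can be spent in one period, so $\theta_t\le\rho_t+C/\Lambda$ for all $t$. We make $\theta$ regular in three moves.
\begin{itemize}
\item Lower each $\theta_t>\rho_t$ to $\rho_t$. This does not increase $S$, and it increases $g$ by at most $2\bar c(k+1)C/\Lambda=\nu/8$.
\item For $t\in[k]$, raise each $\theta_t<\rho_t$ to $\rho_t$. Then $S$ grows at rate at most $2$, while $g$ falls at rate at least $2\bar c\nu\ge2$.
\item If $\theta_0<0$, raise it to $0$. This leaves $S$ unchanged and decreases $g$.
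\end{itemize}
It follows that $J^*\ge C-\frac58\nu$. Tolerances $\eps=1/\lceil16C/\nu\rceil$ and $\eps_0=\nu/16$ distinguish the two cases, and they have polynomial encoding length.

\textbf{Assertion (b).} Let $\varphi(X,Y)$ be a 3-CNF formula with $M$ clauses and $n$ variables in $X$. Deciding whether $\exists X\,\forall Y\,\neg\varphi(X,Y)$ is $\Sigma_2^p$-complete \cite{Sto}.

\emph{Step 1: a weighted graph.} We extend the textbook reduction from satisfiability to independent set. Each variable in $X$ gets a path on three vertices of weight $4$, whose two ends are labeled by its two literals. Each clause gets a triangle of vertices of weight $1$, labeled by its literals. Join clause vertices that have opposite labels. Join each clause vertex labeled by an $X$-literal to the two vertices of that variable's path that do not carry this label. Finally, add a vertex of weight $M-1$ adjacent to all clause vertices.

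For a set $D$ of path ends, let $I(D)$ be the largest weight of an independent set avoiding $D$. Put $\Omega=\min_D\{2|D|+I(D)\}$.

Suppose $D$ contains neither or both ends of some path. Take the last vertex together with a heaviest independent set in each path. That path contributes $8$ to $2|D|+I(D)$ and every other path contributes at least $6$, so the total is at least $6n+M+1$.

Otherwise the surviving ends define an assignment of $X$, and $I(D)\le4n+M$. Equality requires one vertex from every path and one from every triangle. Such an independent set exists exactly when some $Y$ satisfies $\varphi$ under this assignment. Therefore $\Omega\le6n+M-1$ if $\exists X\,\forall Y\,\neg\varphi$, and $\Omega\ge6n+M$ otherwise.

\emph{Step 2: the dispatch instance.} Let $E$ be the edge set and $w_t$ the weight of vertex $t$. Create one period for each vertex, and set $\Gamma_T=\frac12$ and $\Gamma_S=m$. There are two kinds of RGs.
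\begin{itemize}
\item Each edge has an RG with $h=2$ in the periods of its two endpoints, and with $\gamma=|E|+2n+\sum_tw_t$.
\item Each path end $t$ has a \emph{control} RG with $h=2$ in period $t$, and with $\gamma=\frac13$. Its cap in that period is denoted by $\vartheta_t$.
\end{itemize}
All other entries of $h$ are zero. If $n_t$ RGs have $h>0$ in period $t$, put
\[
f_t(z)=z^++\tfrac14w_t\big(z-n_t+\tfrac12\big)^+ .
\]
We claim that
\begin{equation}
J^*=|E|+2n+\Omega/8 .
\label{eq:val}
\end{equation}

For ``$\le$'', fix $D$. Set $\vartheta_t=\frac14$ for $t\in D$, and set all other caps to $1$. Then $g=\frac34|D|$. The spatial budget is slack, and each $f_t$ is convex and nondecreasing. So there is a worst case in which every RG has error $+\frac12$ in a single period where its $h$ is positive. The first terms of the $f_t$ then sum to $|E|+2n-|D|/2$. The second term of $f_t$ is nonzero only if $t\notin D$ and all edges at $t$ are assigned to $t$, in which case it equals $w_t/8$. Such vertices form an independent set. Hence $J\le|E|+2n+(2|D|+I(D))/8$.

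For ``$\ge$'', fix $\theta$. If an edge RG has a cap below $\frac12$ at one of its endpoints, then $g(\theta)$ alone exceeds the right side of \eqref{eq:val}. Otherwise let $D=\{t:\vartheta_t<\frac12\}$, and choose an independent set attaining $I(D)$. Give each control RG the error $\frac12$ in its period. Give each edge RG the error $\frac12$ at one endpoint, using the endpoint in the independent set when there is one. Since $z^+\ge z$,
\[
J(\theta)\ge|E|+\frac{I(D)}8+\sum_{\text{path ends }t}\Big[\tfrac43(1-\vartheta_t)^2+2\min\{\vartheta_t,\tfrac12\}\Big].
\]
The bracket is at least $\frac54$ for $t\in D$, and at least $1$ otherwise. This proves \eqref{eq:val}.

The two answers give values of $J^*$ that are separated by at least $\frac18$ and bounded by a polynomial in the size of $\varphi$. An inverse polynomial $\eps$ and $\eps_0=\frac1{32}$ distinguish them.

In either part, an algorithm with the stated running time would give $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$. \hfill$\square$

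\end{document}
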